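# Beyond Hessian Variance: Spectral Quantization for Nonconvex Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panferov et al. (2024) combine MARINA with correlated quantizers. For $n$ clients in dimension $d$, they state a cost of $O(\Delta^0L_-\varepsilon^{-2}(1+d/n))$ bits per client, provided that the Hessian variance $L_\pm^2$ is zero. For heterogeneous clients, permutation compressors pay an additional $\Delta^0\varepsilon^{-2}dL_\pm/\sqrt n$. We show that this term can be controlled by the spectrum of the matrix of gradient differences instead. For $d\ge n$, we replace $dL_\pm/\sqrt n$ by $d\mathcal L/n$, where $\mathcal L$ is a nuclear-norm analogue of $L_\pm$, up to a logarithmic factor. Since $L_\pm\le\mathcal L\le\sqrt nL_\pm$, no new assumption is needed, and the gain can reach $\sqrt n$. The method uses a new quantizer whose cost is a log-determinant of the clients' vectors. For $d\geq n$, we prove that this cost is optimal for every nontrivial spectrum among all interactive protocols. We also prove that the optimization bound is tight for large $n$ and $d$.

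## 1 INTRODUCTION

Large models are trained on data held by many machines, and uploading gradients often takes longer than computing them. We study this bottleneck for the problem

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),$$

where client $i$ holds the possibly nonconvex function $f_i$. The goal is a random point $\widehat x$ with $\mathbb E\|\nabla f(\widehat x)\|^2\le\varepsilon^2$.

**Assumption 1.** Each $f_i$ is differentiable, and the starting point satisfies $f(x^0)-\inf f\le\Delta^0$ for some $\Delta^0>0$.

**Assumption 2.** The gradient $\nabla f$ is $L_-$-Lipschitz with $L_->0$. Each $\nabla f_i$ is Lipschitz with some finite constant $L_i$.

As in the work we build on, only client-to-server bits are charged, and all parties share a random seed. In a *protocol*, the server repeatedly either asks a client for a bit or stops, based on the seed and the bits received. Clients may see all earlier bits. *Bits per client* means the expected total divided by $n$.

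MARINA (Gorbunov et al., 2021) saves communication by compressing gradient differences. Szlendak et al. (2022) equipped it with the correlated sparsifier PermK and introduced the Hessian variance $L_\pm^2$. Theirs is the best published rate we know in terms of $L_-$ and $L_\pm$. Panferov et al. (2024) used the correlated quantizer CQ of Suresh et al. (2022) when $L_\pm=0$, and left heterogeneous clients open. They also obtained an importance sampling rate from the weighted constants of Tyurin et al. (2022). Table 1 lists these results.

**Table 1.** Communication per client, in units of $\Delta^0/\varepsilon^2$ and up to constants. We omit initialization and the fallback to uncompressed gradient descent. Here $L_{avg}=\frac1n\sum_iL_i$, and $\mathcal L$ is defined in Section 3.3.

| Compressor | Regime | Complexity | Reference |
|---|---|---|---|
| CQ | $L_\pm=0$ | $(1+\frac dn)L_-$ | Panferov et al. |
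| Importance sampling | general | $\frac dnL_-+\frac d{\sqrt n}L_{avg}$ | Panferov et al. |
| PermK (counted in reals) | general | $(1+\frac dn)L_-+\frac d{\sqrt n}L_\pm$ | Szlendak et al. |
| **Spectral Quantizer** | general | $(1+\frac dn)L_-+\big(\frac dn+\sqrt{\frac dn}\big)\mathcal L$ | **Theorem 3** |

The first row is the rate as stated. Its derivation charges every client at least $d$ bits per iteration, so the cost computed there is at least $dL_-\Delta^0/\varepsilon^2$. We compare with the stronger, stated rate and do not rely on it.

Other mean estimators also exploit similarity between clients (Davies et al., 2021; Mayekar et al., 2021). Vardhan and Mazumdar (2025) obtain an error that is exponentially small in $n$, plus a dissimilarity term. These guarantees improve when the vectors are *close*. Ours also improve when the vectors are far apart but nearly *linearly dependent*. Practical schemes use such dependence through subspace projections; see Edin et al. (2026). For Gaussian data with known covariance, log-determinant rates arise from Berger–Tung coding (Berger, 1978), which Zhang et al. (2022) apply to gradient aggregation. Our upper bounds hold for arbitrary vectors with no knowledge of their covariance.

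## 2 CONTRIBUTIONS

$\diamond$ We construct the Spectral Quantizer (SQ). For $d\ge n$, it estimates the mean of any $a_1,\dots,a_n$ without bias and with mean square error (MSE) at most $\delta^2$. It uses $O(n+d\ln\det(I+M/\delta^2))$ bits in total, where $M=\frac1n\sum_ia_ia_i^\top$ (Theorem 1). This extends the $1/n^2$ error decay of CQ to heterogeneous inputs (Corollary 1).

$\diamond$ We prove a matching lower bound for every nontrivial spectrum of $M$ and every interactive protocol (Theorem 2).

$\diamond$ Our main result removes the condition $L_\pm=0$ (Theorem 3). Up to constants, its heterogeneity term never exceeds those in Table 1, and it can be $\sqrt n$ times smaller than both. The number of iterations is of the same order as for uncompressed gradient descent.

$\diamond$ We show that this bound is optimal when $L_-\le\mathcal L$ and $\mathcal L\Delta^0/\varepsilon^2\le n\le d$ (Theorem 4).

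$\diamond$ We extend the method from low rank to any known convex structure, measured by its Gaussian width (Theorem 5).

Unlike CQ, SQ uses variable-length messages, logarithmically many feedback rounds, and singular value decompositions at the server.

## 3 MAIN RESULTS

Throughout, $C$ and $c$ are positive absolute constants, and

$$N=(\sqrt n+\sqrt d)^2,\qquad r=\min\{n,d\},\qquad \ell=\log_2(2r).$$

A matrix $X$ has singular values $s_1(X)\ge s_2(X)\ge\cdots$ and nuclear norm $\|X\|_*=\sum_js_j(X)$. We write $W$ for an $n\times d$ matrix of independent standard Gaussians.

### 3.1 Log-Determinant: A Finer Measure of Cost

Fix public weights $w_i>0$ with sum $1$, and let $u=(\sqrt{w_i})_{i=1}^n$. The weights are uniform unless stated otherwise. Given $a_1,\dots,a_n\in\mathbb R^d$ with mean $\bar a$, let $X$ be the matrix with rows $X_i=a_i/(n\sqrt{w_i})$. Then $X^\top u=\bar a$, and $X^\top X=M$ for uniform weights. Define

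$$\Lambda(X)=\ln\det(I+X^\top X)=\sum_j\ln\big(1+s_j(X)^2\big).$$

The AB-inequalities used in earlier analyses depend only on $\|X\|_F$ and $\|\bar a\|$. They cannot distinguish two large clusters of clients from $n$ unrelated clients, whereas $\Lambda$ can.

### 3.2 Why Denoising May Help

We start with a quantizer whose cost is the signal-to-noise ratio of its input.

**Definition 1 (Sign quantizer).** For $v\in\mathbb R^d$ and $\sigma>0$, let $m=1+\lfloor2\pi\|v\|^2/\sigma^2\rfloor$. Append a nonnegative coordinate to $v$ to obtain $\tilde v$ of norm $\sigma\sqrt{m/(2\pi)}$. Take fresh shared vectors $\eta_1,\eta_2,\ldots\sim\mathcal N(0,I_{d+1})$. The client sends $m$ in unary, followed by $\operatorname{sign}\langle\eta_q,\tilde v\rangle$ for $q\le m$. The output $\mathcal Q_\sigma(v)$ consists of the first $d$ coordinates of

$$\frac{\sigma}{2\sqrt m}\sum_{q=1}^m\operatorname{sign}\langle\eta_q,\tilde v\rangle\,\eta_q.$$

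This takes $2m\le2+4\pi\|v\|^2/\sigma^2$ bits. Clients therefore save bits by subtracting a good prediction of their rows. The server can build one by denoising a coarser quantization of all the rows together.

Let $\mathcal S_\lambda$ denote singular value thresholding, which replaces each singular value $s$ by $(s-\lambda)_+$.

**Algorithm 1: $\mathrm{SQ}_\sigma(X)$**

1. Put $\tau=\sigma\sqrt N$. Client $i$ sends $h_i=\lceil\log_2(1+n\|X_i\|^2/\tau^2)\rceil$ in unary.
2. The server sets $K=\lceil\log_4(\frac1n\sum_i2^{h_i})\rceil$ and $P_K=0$.
3. For $l=K,K-1,\dots,0$:
   - In parallel, each client $i$ receives row $i$ of $P_l$ and sends $\mathcal Q_{2^l\sigma}(X_i-(P_l)_i)$.
   - The server adds these rows to $P_l$ and calls the result $Y_l$.
   - If $l\ge1$, it sets $P_{l-1}=\mathcal S_{2^l\tau}(Y_l)$.
4. Output $Y=Y_0$.

The ingredients have precedents. Sign measurements followed by projection appear in Plan et al. (2017). Baraniuk et al. (2017) refine one-bit measurements of a single sparse signal at geometric scales. Srinivasa et al. (2019) recover low-rank matrices from decentralized sketches. Our accounting of bits as a sum of denoising errors is inspired by the I-MMSE identity (Guo et al., 2005).

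**Theorem 1.** For every $X\in\mathbb R^{n\times d}$ and $\sigma>0$, the output of Algorithm 1 satisfies

$$\mathbb EY=X,\qquad\mathbb E\|Y^\top u-\bar a\|^2\le d\sigma^2,\qquad\mathbb E\|Y-X\|_F^2\le nd\sigma^2.$$

The expected total number of bits is at most $C\big(n+N\Lambda(X/\tau)\big)$. The number of rounds is at most $C\big(1+\ln(1+\|X\|_F^2/\tau^2)\big)$.

**Corollary 1.** Let $\nu>0$ and $1\le k\le r$ be public. With $O(d)$ bits per client, SQ achieves

- (a) MSE at most $\frac Nd\cdot\frac{\nu^2}{n^2}$ whenever $\|X\|_*\le\nu$;
- (b) MSE at most $\nu^2e^{-r/k}$ whenever $\|X\|_F\le\nu$ and $\operatorname{rank}X\le k$.

For comparison, Panferov et al. prove the bound $d\|a\|^2/n^2$ for CQ, using $d+32$ bits, when all inputs equal $a$. That is the case $k=1$ and $\nu=\|a\|$.

**Theorem 2.** Let $\lambda_1\ge\dots\ge\lambda_r\ge0$ with $\lambda_1>200\delta^2>0$. There is a distribution of inputs such that the ordered eigenvalues of $M$ satisfy $\mathbb E\lambda_j(M)\le\lambda_j$ for all $j\le r$, and every protocol with $\mathbb E\|\widehat a-\bar a\|^2\le\delta^2$ sends, in expectation, at least

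$$c\,d\sum_{j=1}^r\ln(1+\lambda_j/\delta^2)\quad\text{bits in total.}$$

For $d\ge n$, Theorem 1 with $\sigma=\delta/\sqrt d$ matches this on every distribution with $\mathbb E\lambda_j(M)\le\lambda_j$. This follows from $N\le4d$, $\tau\ge\delta$ and Jensen's inequality. Some condition on $\lambda_1$ is necessary, because the answer $\widehat a=0$ suffices when $\lambda_1\le\delta^2$.

### 3.3 Nuclear Hessian Deviation

Let $G(x)$ be the matrix with rows $\nabla f_i(x)/(n\sqrt{w_i})$, and put

$$D(x,y)=(I-uu^\top)\big(G(x)-G(y)\big).$$

**Definition 2.** Set

$$L_{\pm,w}=\sup_{x\ne y}\frac{\|D(x,y)\|_F}{\|x-y\|},\qquad L_{*,w}=\sup_{x\ne y}\frac{\|D(x,y)\|_*}{\|x-y\|},\qquad k_w=\max_{x,y}\operatorname{rank}D(x,y),$$

$$\mathcal L_w=\min\big\{\sqrt{k_w}\,L_{\pm,w},\ \ell^{3/2}L_{*,w}\big\}.$$

We call $L_{*,w}$ the *nuclear Hessian deviation*. The subscript $w$ is dropped for uniform weights.

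Expanding the Frobenius norm shows that $L_{\pm,w}^2$ is the usual weighted Hessian variance. The Cauchy–Schwarz inequality gives

$$L_{\pm,w}\le L_{*,w}\le\mathcal L_w\le\sqrt r\,L_{\pm,w}.\tag{1}$$

All these constants are finite under Assumption 2. The singular vectors of $D(x,y)$ are unknown and may vary with $x$ and $y$.

### 3.4 Spectral Quantizers for MARINA

We replace MARINA's random restarts by a dyadic schedule, as in tree aggregation (Dwork et al., 2010) and tree-based variance reduction (Asi et al., 2021). Let $J=\lfloor\log_2r\rfloor$. The *level* $j(t)$ is the largest $j\le J$ such that $2^j$ divides $t$. Write $t'=t-2^{j(t)}$.

**Algorithm 2: Dyadic MARINA with SQ**

1. Input $x^0,\gamma,T,\sigma_0,\dots,\sigma_J$. Set $H=0\in\mathbb R^{n\times d}$.
2. For $t=0,\dots,T-1$, with $j=j(t)$:
   - If $j=J$, update $H\leftarrow H+\mathrm{SQ}_{\sigma_J}(G(x^t)-H)$ and set $g^t=H^\top u$.
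   - If $j<J$, set $g^t=g^{t'}+\mathrm{SQ}_{\sigma_j}\big(G(x^t)-G(x^{t'})\big)^\top u$.
   - Set $x^{t+1}=x^t-\gamma g^t$.
3. Output a uniformly random $\widehat x$ among $x^0,\dots,x^{T-1}$.

**Theorem 3 (Main result).** Let Assumptions 1 and 2 hold, and fix any weights. Take $\gamma=1/(2L_-)$, $T=\lceil8L_-\Delta^0/\varepsilon^2\rceil$, and $\sigma_j$ as in Appendix B.1. Then $\mathbb E\|\nabla f(\widehat x)\|^2\le\varepsilon^2$, and Algorithm 2 uses

$$O\left(I_0+\frac{\Delta^0}{\varepsilon^2}\left[\Big(1+\frac dn\Big)L_-+\Big(\frac dn+\sqrt{\frac dn}\Big)\mathcal L_w\right]\right)$$

bits per client. Here $I_0=1+(1+\frac dn)\Lambda(G(x^0)/\varepsilon)$ accounts for iteration $0$. The remaining iterations take $O(T\ln(2+L_{\pm,w}/L_-))$ rounds in expectation.

The term $I_0$ replaces MARINA's initial exchange of exact gradients. It is at most $1+2d\ln(1+\|G(x^0)\|_F^2/(r\varepsilon^2))$. The bound with $\ell^{3/2}L_{*,w}$ is attained without any knowledge of the heterogeneity.

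When $L_\pm=0$, Theorem 3 gives the first row of Table 1. In general, (1) implies

$$\Big(\frac dn+\sqrt{\frac dn}\Big)\mathcal L_w\le\frac{2d}{\sqrt n}L_{\pm,w}.$$

With uniform weights, the right side is the PermK term. With $w_i\propto L_i$ we have $L_{\pm,w}\le L_{avg}$, which gives the importance sampling term.

**Theorem 4.** Let $d\ge2$ and $\min\{L_-,\mathcal L\}\Delta^0\ge C\varepsilon^2$. Suppose a protocol achieves $\mathbb E\|\nabla f(\widehat x)\|^2\le\varepsilon^2$ on all problems whose constants are at most $L_-,\mathcal L,\Delta^0$. Then on some such problem it uses at least

$$c\,\frac dn\min\Big\{\frac{\mathcal L\Delta^0}{\varepsilon^2},\,n,\,d\Big\}$$

bits per client. This holds even if clients know their functions completely and all $\nabla f_i(x^0)$ equal one public vector of norm $O(\varepsilon)$.

Thus, apart from initialization, Theorem 3 is optimal up to a constant when also $L_-\le\mathcal L$ and $\mathcal L\Delta^0/\varepsilon^2\le n\le d$. By (1), the lower bound holds for the class defined by $L_*$ as well, where the gap is at most $O(\ell^{3/2})$.

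### 3.5 Combination with Other Structure

The accuracy of SQ does not depend on how the predictions $P_l$ are formed, so other denoisers can be used. Write $\operatorname{gw}(\mathcal K)=\mathbb E\max_{V\in\mathcal K}\langle W,V\rangle$ for the Gaussian width.

**Theorem 5.** In the setting of Theorem 3, suppose the server knows a compact convex set $\mathcal K$ with $G(x)-G(y)\in\|x-y\|\,\mathcal K$ for all $x,y$. At each iteration $t\ge1$, replace thresholding by Euclidean projection onto $\|x^t-x^{t'}\|\,\mathcal K$. With $\sigma_j$ as in Appendix B.2, the same accuracy is reached with

$$O\left(I_0+\frac{\Delta^0}{\varepsilon^2}\left[\Big(\ln\Big(2+\frac{L_{\pm,w}}{L_-}\Big)+\frac dn\Big)L_-+\ell^{3/2}\frac{\sqrt d}{n}\operatorname{gw}(\mathcal K)\right]\right)$$

bits per client.

## 4 EXAMPLES

The comparisons below are analytical; we report no experiments.

### 4.1 Quadratic Tasks with Nonzero Hessian Variance

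In the quadratic benchmarks of Panferov et al., the Hessians have the form $\nu_iA+\kappa I$. The rows of $D(x,y)$ are then $(\nu_i-\bar\nu)A(x-y)/\sqrt n$. Hence $k\le1$ and $\mathcal L=L_\pm$ at every noise scale. For $d\ge n$ and $L_\pm\asymp L_-$, Theorem 3 gives $dL_-/n$ in the units of Table 1. Both earlier general bounds are at least of order $dL_-/\sqrt n$.

### 4.2 Mixtures and Shared Representations

Let $f_i=\varphi+\chi_i\circ\Phi+\psi_i$, where $\Phi:\mathbb R^d\to\mathbb R^m$ and all maps are differentiable. Linear $\chi_i$ describe clients that mix $m$ common data distributions in unknown proportions. The $\psi_i$ are arbitrary perturbations with Hessian variance $\zeta^2$.

The middle terms contribute rows spanned by the Jacobians of $\Phi$ at $x$ and $y$. Their contribution to $D(x,y)$ therefore has rank at most $2m$ and Frobenius norm at most $(L_\pm+\zeta)\|x-y\|$. Consequently,

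$$L_*\le\sqrt{2m}\,(L_\pm+\zeta)+\sqrt r\,\zeta.$$

So the gain survives small perturbations of full rank.

### 4.3 Sparse Heterogeneity

Let $f_i=\varphi+\psi_i$, where both parts are $L$-smooth and the clients do not know the decomposition. Suppose each $\nabla\psi_i(x)$ has at most $s$ nonzero entries, in unknown positions. The gradients may be dense and $D(x,y)$ may have maximal rank. Theorem 5 applies with

$$\mathcal K=\Big\{ua^\top+V:\ \|a\|\le L,\ \sum_{i,j}|V_{ij}|\le L\sqrt{2sn}\Big\}.$$

Here $\operatorname{gw}(\mathcal K)\le L\sqrt d+2L\sqrt{sn\ln(2nd)}$. The rate is $L(1+d/n+\sqrt{sd/n})$ up to logarithms, against $L(1+d/\sqrt n)$ for PermK.

## 5 CONCLUSIONS AND FUTURE WORK

The $1+d/n$ rate does not require clients to have the same Hessians. It persists, up to logarithms, whenever $L_*=O(L_-)$. We have not determined whether the factor $\ell^{3/2}$ is necessary, or what the optimal mean estimation cost is for $n>d$. Our optimization lower bound stops growing once $\mathcal L\Delta^0/\varepsilon^2$ exceeds $\min\{n,d\}$. It would also be useful to obtain Theorem 1 without feedback.

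## A QUANTIZERS IN THE HETEROGENEOUS REGIME

The standard facts (F1)–(F5) are stated in Appendix D.

### A.1 Analysis of the Sign Quantizer

**Lemma 1.** Apply $\mathcal Q_\sigma$ independently to the rows of a fixed $n\times d$ matrix, and let $Z$ be the error matrix. Then $\mathbb EZ=0$, and $\mathbb E\varphi(Z)\le\mathbb E\varphi(\sigma W)$ for every convex $\varphi$.

*Proof.* We have $\mathbb E[\operatorname{sign}\langle\eta,\tilde v\rangle\,\eta]=\sqrt{2/\pi}\,\tilde v/\|\tilde v\|$. The choice of $\|\tilde v\|$ then gives $\mathbb E\mathcal Q_\sigma(v)=v$.

Let $Z'$ be an independent copy of $Z$. Jensen's inequality gives $\mathbb E\varphi(Z)\le\mathbb E\varphi(Z-Z')$. Row $i$ of $Z-Z'$ is $\frac{\sigma}{2\sqrt{m_i}}\sum_q(\zeta_{iq}-\zeta'_{iq})$, where $\zeta_{iq}$ consists of the first $d$ coordinates of a signed Gaussian vector.

The summands are independent and symmetric. Multiplying them by independent uniform signs $\epsilon_{iq}$ therefore preserves their joint law. Moreover, the vectors $\epsilon_{iq}\zeta_{iq}$ are independent standard Gaussians, and so are the vectors $-\epsilon_{iq}\zeta'_{iq}$. Thus $Z-Z'$ has the law of the average of two matrices, each distributed as $\sigma W$. Convexity finishes the proof. ∎

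### A.2 Analysis of the Denoiser

The next estimate is a standard type of thresholding bound. We prove it for the noise of Lemma 1.

**Lemma 2.** Let $Z$ be as in Lemma 1 and let $\lambda=\sigma\sqrt N$. For every fixed $X$,

$$\mathbb E\|\mathcal S_\lambda(X+Z)-X\|_F^2\le16\sum_j\min\{s_j(X)^2,\lambda^2\}+4n\sigma^2.$$

*Proof.* Put $Z_0=Z-\mathcal S_\lambda(Z)$, so that $\|Z_0\|_{op}\le\lambda$. Let $U=\mathcal S_\lambda(X+Z_0)-X$. Then $\|U\|_{op}\le2\lambda$.

Weyl's inequalities give $s_j(\mathcal S_\lambda(X+Z_0))\le s_j(X)$, and hence $s_{2j}(U)\le s_{2j-1}(U)\le2s_j(X)$. Therefore

$$\|U\|_F^2\le8\sum_j\min\{s_j(X)^2,\lambda^2\}.$$

By (F2),

$$\|\mathcal S_\lambda(X+Z)-X\|_F^2\le2\|U\|_F^2+2\|\mathcal S_\lambda(Z)\|_F^2\le2\|U\|_F^2+2n(\|Z\|_{op}-\lambda)_+^2.$$

The last term is convex in $Z$. By Lemma 1 and (F1), its expectation is at most $4n\sigma^2$. ∎

### A.3 Proof of Theorem 1

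Conditionally on $P_l$, the matrix $Y_l-X$ is an error matrix as in Lemma 1, at scale $2^l\sigma$. Take $l=0$ and use the convex functions $\|Z^\top u\|^2$ and $\|Z\|_F^2$. This proves the three accuracy claims, for any denoiser.

Let $F=\|X\|_F^2/\tau^2$. The definitions of $h_i$ and $K$ give

$$1+F\le4^K\le8(1+F),$$

which bounds the number $K+2$ of rounds. By concavity, step 1 costs $\sum_i(h_i+1)\le2n+n\log_2(1+F)$ bits. Round $l$ costs at most $2n+4\pi\|X-P_l\|_F^2/(4^l\sigma^2)$ bits. Since $P_K=0$, the expected total for any denoiser is at most

$$C\left(n+n\ln(1+F)+\frac{NF}{1+F}+\sum_{l=1}^K\frac{\mathbb E\|P_{l-1}-X\|_F^2}{4^l\sigma^2}\right).\tag{2}$$

By (F3), $F/(1+F)\le\ln(1+F)\le\Lambda(X/\tau)$, which handles the first three terms. By Lemma 2, the $l$-th summand is at most

$$16N\sum_j\min\Big\{\frac{s_j(X)^2}{4^l\tau^2},1\Big\}+4n.$$

For $z\ge0$ we have $\ln(1+4z)-\ln(1+z)\ge\frac{3z}{1+4z}\ge\frac35\min\{z,1\}$. Telescoping gives

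$$\sum_{l\ge1}\min\{4^{-l}y,1\}\le\tfrac53\ln(1+y)\qquad(y\ge0).$$

So the sum in (2) is at most $27N\Lambda(X/\tau)+4nK$. The bound on $K$ completes the proof. ∎

### A.4 Proof of Corollary 1

For (a), take $\sigma=\nu\sqrt N/(nd)$. The MSE is at most $d\sigma^2=N\nu^2/(dn^2)$, and (F3) gives $N\Lambda(X/\tau)\le N\nu/\tau=nd$.

For (b), take $d\sigma^2=\nu^2e^{-r/k}$. Since $\tau^2\ge d\sigma^2$, we get $\Lambda(X/\tau)\le k\ln(1+e^{r/k})\le2r$. Finally, $Nr\le4nd$. ∎

## B COMPLEXITY ANALYSIS

We drop the subscript $w$ in this appendix, but the weights remain arbitrary.

### B.1 Proof of Theorem 3

Let $q_0,\dots,q_J>0$ be numbers chosen in Step 4, with sum $S$. Put

$$\alpha_j=\frac16\Big(2^{-j-1}+\frac{q_j}{S}+\mathbf 1_{\{j=J\}}\Big),\qquad\sigma_j^2=\frac{\alpha_j\varepsilon^2}{d},\qquad\tau_j^2=N\sigma_j^2.$$

Then $\sum_j\alpha_j\le\frac12$.

**Step 1: convergence.** Let $e_t=(Y-X)^\top u$, where $X$ and $Y$ are the input and output of SQ at iteration $t$. Conditionally on the past, $e_t$ has mean zero and second moment at most $\alpha_{j(t)}\varepsilon^2$.

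The error $g^t-\nabla f(x^t)$ is the sum of these vectors along the deterministic chain $t,t',t'',\dots$, ending at the first index of level $J$. Levels strictly increase along the chain. Martingale differences are orthogonal, so

$$\mathbb E\|g^t-\nabla f(x^t)\|^2\le\varepsilon^2/2.$$

Smoothness, polarization and $\gamma L_-=\frac12$ give

$$f(x^{t+1})\le f(x^t)-\frac\gamma2\|\nabla f(x^t)\|^2-\frac\gamma4\|g^t\|^2+\frac\gamma2\|g^t-\nabla f(x^t)\|^2.$$

Summing over $t$,

$$\sum_{t<T}\mathbb E\Big[\|\nabla f(x^t)\|^2+\frac12\|g^t\|^2\Big]\le4L_-\Delta^0+\frac{T\varepsilon^2}{2}\le T\varepsilon^2.$$

This proves the accuracy claim. It also gives

$$\sum_{t<T}\mathbb E\|x^{t+1}-x^t\|^2\le T\varepsilon^2/L_-^2.\tag{3}$$

**Step 2: displacements at one level.** Let $\mathcal T_j=\{1\le t<T:j(t)=j\}$ and $R_t=\|x^t-x^{t'}\|$. Then $|\mathcal T_j|\le T/2^j$. The intervals $[t',t)$ for $t\in\mathcal T_j$ are disjoint and have length $2^j$. By Cauchy–Schwarz and (3),

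$$\sum_{t\in\mathcal T_j}\mathbb ER_t^2\le2^jT\varepsilon^2/L_-^2.$$

Let $\psi$ be concave and nondecreasing with $\psi(0)=0$. Then $m\psi(y/m)$ is nondecreasing in $m$, so Jensen's inequality yields

$$\sum_{t\in\mathcal T_j}\mathbb E\,\psi\Big(\frac{R_t^2}{\tau_j^2}\Big)\le\frac T{2^j}\,\psi(y_j),\qquad\text{where }\ y_j=\frac dN\cdot\frac{4^j}{\alpha_jL_-^2}\le\frac{12\cdot8^j}{L_-^2}.\tag{4}$$

**Step 3: the cost of the calls.** For $t\ge1$, the input of SQ is $A_t+B_t$ with $A_t=G(x^t)-G(x^{t'})$. Below level $J$ we have $B_t=0$. At level $J$ we have $B_t=G(x^{t'})-H$, with $H$ taken before the update. Theorem 1, applied to the call at time $t'$, then gives $\mathbb E\|B_t\|_F^2/\tau_J^2\le nd/N\le r$. Since $r<2^{J+1}$,

$$\sum_{1\le t<T}\mathbb E\|B_t\|_F^2/\tau_{j(t)}^2\le2T.\tag{5}$$

Write $D=D(x^t,x^{t'})$ and $a=\nabla f(x^t)-\nabla f(x^{t'})$, so that $A_t^\top A_t=aa^\top+D^\top D$. For $t\in\mathcal T_j$, facts (F3) and (F4) give

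$$\Lambda\Big(\frac{A_t+B_t}{\tau_j}\Big)\le2\ln\Big(1+\frac{L_-^2R_t^2}{\tau_j^2}\Big)+2\phi\Big(\frac{R_t^2}{\tau_j^2}\Big)+\frac{2\|B_t\|_F^2}{\tau_j^2},$$

where

$$\phi(y)=\min\big\{L_*\sqrt y,\ k\ln(1+L_\pm^2y/k)\big\},$$

and $\phi=0$ if $k=0$. The function $\phi$ is admissible in (4). The series $\sum_j2^{-j}\ln(1+12\cdot8^j)$ converges. By Theorem 1, (4) and (5), the iterations $t\ge1$ therefore cost at most

$$CNT\Big(1+\sum_{j=0}^J2^{-j}\phi(y_j)\Big)\tag{6}$$

bits in total, in expectation.

**Step 4: allocating the error.** We choose $q_j$ so that the sum in (6) is at most $C\sqrt{d/N}\,\mathcal L/L_-$.

*Case $\mathcal L=\ell^{3/2}L_*$.* Take $q_j=1$. There are $J+1\le\ell$ levels, so $\alpha_j\ge1/(6\ell)$. Each term satisfies

$$2^{-j}\phi(y_j)\le2^{-j}L_*\sqrt{y_j}\le\sqrt{6\ell d/N}\,L_*/L_-.$$

Summing over the levels gives the claim.

*Otherwise*, $\mathcal L=\sqrt kL_\pm>0$. Put

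$$\beta=\sqrt{d/N}\,L_\pm/L_-,\qquad z_j=2^j\beta/\sqrt k,\qquad q_j=\min\{z_j^{1/2},z_j^{-1/4}\}.$$

Summing two geometric series gives $S\le10$. We have $\ln(1+z^2)\le\min\{z^2,4\sqrt z\}$, and $\ln(1+y/\alpha)\le\alpha^{-1}\ln(1+y)$ for $\alpha\le1$. Since $\alpha_j\ge q_j/(6S)$,

$$2^{-j}\phi(y_j)\le\frac{\sqrt k\,\beta}{z_j}\ln\Big(1+\frac{z_j^2}{\alpha_j}\Big)\le\frac{4\sqrt k\,\beta q_j^2}{\alpha_j}\le24S\sqrt k\,\beta q_j.$$

The sum over $j$ is at most $2400\sqrt k\,\beta$, as required.

**Step 5: conclusion.** If $T=1$, only iteration $0$ occurs. Otherwise $T\le16L_-\Delta^0/\varepsilon^2$. Divide (6) by $n$ and use

$$\frac Nn\le2\Big(1+\frac dn\Big),\qquad\frac{\sqrt{Nd}}n=\frac dn+\sqrt{\frac dn}.$$

Iteration $0$ costs $O(I_0)$ bits per client, by Theorem 1, (F3) and $\tau_J^2\ge\varepsilon^2/6$. This proves the bound on bits.

For the rounds, let $F_t=\|A_t+B_t\|_F^2/\tau_j^2$ for $t\in\mathcal T_j$. Then

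$$\ln(1+F_t)\le\ln\big(1+2(L_-^2+L_\pm^2)R_t^2/\tau_j^2\big)+2\|B_t\|_F^2/\tau_j^2.$$

By (4) and (5),

$$\sum_{1\le t<T}\mathbb E\big[1+\ln(1+F_t)\big]\le CT\ln(2+L_\pm/L_-).\tag{7}$$

The bound on rounds now follows from Theorem 1. ∎

### B.2 Proof of Theorem 5

Use the parameters of Appendix B.1 with $q_j=1$. Convergence and estimates (2)–(5) and (7) do not depend on the denoiser.

Fix $t\in\mathcal T_j$, condition on the past, and write $X=A_t+B_t$. Let $P=P_{l-1}$ be the projection of $Y_l=X+Z$ onto $R_t\mathcal K$. Since $A_t\in R_t\mathcal K$, the projection inequality gives

$$\|P-A_t\|_F^2\le\langle B_t+Z,P-A_t\rangle\le\tfrac12\|B_t\|_F^2+\tfrac12\|P-A_t\|_F^2+\max_{V\in R_t\mathcal K}\langle Z,V-A_t\rangle.$$

The maximum is convex in $Z$. By Lemma 1, its expectation is at most $2^l\sigma_jR_t\operatorname{gw}(\mathcal K)$. Hence

$$\mathbb E\|P_{l-1}-X\|_F^2\le4\|B_t\|_F^2+4\cdot2^l\sigma_jR_t\operatorname{gw}(\mathcal K).$$

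By (2), the expected cost of this call is at most

$$C\Big(N+n\ln(1+F_t)+N\frac{\|B_t\|_F^2}{\tau_j^2}+\frac{R_t}{\sigma_j}\operatorname{gw}(\mathcal K)\Big).$$

Sum the first three terms over $t$ using (5) and (7). For the last term, (4) with $\psi(y)=\sqrt{Ny}$ gives

$$\sum_{t\in\mathcal T_j}\mathbb ER_t/\sigma_j\le T\sqrt{6\ell d}/L_-.$$

Sum over at most $\ell$ levels and conclude as in Step 5. ∎

## C LOWER BOUNDS

### C.1 A Gaussian Model

Let $\xi_1,\xi_2,\dots$ be independent $\mathcal N(0,I_d/d)$ vectors. By (F1), the matrix $\Xi$ whose rows are at most $d$ of them satisfies

$$\mathbb E\|\Xi\|_{op}^2\le(8d+4)/d\le12.\tag{8}$$

Split the clients into groups, where group $j$ contains a fraction $p_j$ of them. Every member of group $j$ holds

$$b_j=\theta+\sqrt{v_j}\,\xi_j,$$

where $v_j>0$ and $\theta\sim\mathcal N(0,\mu^2I_d/d)$ is independent of the groups' vectors $\xi_j$.

Consider a protocol that sends $\mathcal B<\infty$ bits in expectation. Private randomness may be included in the seed. Let $\Pi$ consist of the seed and the transmitted bits, and put

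$$m_j=\mathbb E[\xi_j\mid\theta,\Pi],\qquad\rho_j=\mathbb E\|m_j\|^2.$$

The next lemma follows the approach to the Gaussian CEO problem (Oohama, 1998) and the Fisher information method (Barnes et al., 2020).

**Lemma 3.**

1. Given $(\theta,\Pi)$, the groups' vectors $\xi_j$ are independent.
2. $\mathcal B\ge\frac d2\sum_j\ln\frac1{1-\rho_j}$.
3. Suppose $\mu>0$ and all $v_j$ equal $v$. If some estimator $\widehat\theta(\Pi)$ has $\mathbb E\|\widehat\theta-\theta\|^2\le\mu^2/2$, then $\mathcal B\ge dv/(2\mu^2)$.

*Proof.* For a fixed seed, the inputs $(b_j)_j$ that produce a given bit string form a product set. Given $\theta$, the $b_j$ are independent. This proves part 1.

For a fixed seed, the possible bit strings are prefix-free. Their conditional entropy is therefore at most $\mathcal B\ln2\le\mathcal B$ nats. The $\xi_j$ are independent of one another, of $\theta$, and of the seed, so

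$$\mathcal B\ge I\big((\xi_j)_j;\theta,\Pi\big)\ge\sum_jI(\xi_j;\theta,\Pi).$$

Since $\mathbb E\|\xi_j-m_j\|^2=1-\rho_j$, fact (F5) proves part 2.

For part 3, let $U=-\theta/\mu^2+v^{-1/2}\sum_j\xi_j$. This vector is jointly Gaussian with the $b_j$ and uncorrelated with each of them. It is thus independent of $\Pi$, and $\mathbb E\langle\widehat\theta-\theta,U\rangle=1$. The identity remains true if $U$ is replaced by

$$\mathbb E[U\mid\theta,\Pi]=-\theta/\mu^2+v^{-1/2}\sum_jm_j.$$

These summands are orthogonal. Indeed, $\mathbb E\langle\theta,m_j\rangle=\mathbb E\langle\theta,\xi_j\rangle=0$, and part 1 gives $\mathbb E\langle m_i,m_j\rangle=\mathbb E\langle\xi_i,\xi_j\rangle=0$ for $i\ne j$. By Cauchy–Schwarz,

$$1\le\frac{\mu^2}2\Big(\frac1{\mu^2}+\frac1v\sum_j\rho_j\Big).$$

So $\sum_j\rho_j\ge v/\mu^2$. Now apply part 2 with $\ln\frac1{1-\rho}\ge\rho$. ∎

### C.2 Proof of Theorem 2

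Let $k\ge1$ be the number of indices with $\lambda_j>200\delta^2$. We give two distributions, both satisfying

$$M\preceq\frac1{12}\sum_{j=1}^r\lambda_j\xi_j\xi_j^\top.\tag{9}$$

This implies $\lambda_j(M)\le\lambda_j\|\Xi\|_{op}^2/12$, so $\mathbb E\lambda_j(M)\le\lambda_j$ by (8).

**Large eigenvalues.** Use $k$ groups of nearly equal size, so that $p_j\ge1/(2k)$. Take $\theta=0$ and $v_j=\lambda_j/(12p_j)$. Then (9) holds. By Lemma 3(1), conditional variances add, so

$$\delta^2\ge\sum_{j\le k}p_j^2v_j(1-\rho_j)\ge\frac1{24k}\sum_{j\le k}\lambda_j(1-\rho_j).$$

The AM–GM inequality gives $\prod_{j\le k}\lambda_j(1-\rho_j)\le(24\delta^2)^k$. By Lemma 3(2), and since $(z/24)^3\ge1+z$ for $z\ge200$,

$$\mathcal B\ge\frac d2\sum_{j\le k}\ln\frac{\lambda_j}{24\delta^2}\ge\frac d6\sum_{j\le k}\ln\Big(1+\frac{\lambda_j}{\delta^2}\Big).$$

**Small eigenvalues.** Suppose $V=\sum_{j>k}\lambda_j>0$. Since $\sum_{j>k}\lfloor2n\lambda_j/V\rfloor\ge2n-r\ge n$, we can form groups indexed by $j>k$ with $p_j\le2\lambda_j/V$. Discard empty groups. Take

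$$v_j=v=V/400,\qquad\mu^2=8\delta^2,\qquad\theta=\mu\xi_1.$$

Then $p_jv\le\lambda_j/200\le\delta^2$. Also

$$M\preceq2\mu^2\xi_1\xi_1^\top+2\sum_{j>k}p_jv\,\xi_j\xi_j^\top,$$

and $2\mu^2\le\lambda_1/12$, so (9) holds.

We have $\mathbb E\|\bar a-\theta\|^2=\sum_jp_j^2v\le\delta^2$. Hence $\mathbb E\|\widehat a-\theta\|^2\le4\delta^2=\mu^2/2$, and Lemma 3(3) gives

$$\mathcal B\ge\frac{dV}{6400\,\delta^2}\ge\frac d{6400}\sum_{j>k}\ln\Big(1+\frac{\lambda_j}{\delta^2}\Big).$$

One of the two partial sums is at least half of the full sum. Choose the corresponding distribution. ∎

### C.3 Proof of Theorem 4

Let $\mu\in(0,\frac12)$ be a small absolute constant, and let $1\le k\le\min\{n,d-1\}$. Use the Gaussian model in dimension $d-1$, with $k$ groups satisfying $p_j\le2/k$ and with $v_j=v=k\mu^4$. A client with vector $a_i$ receives

$$h_i(z,y)=\tfrac12(z-1)^2+\tfrac12\|y\|^2-z\langle a_i,y\rangle,\qquad(z,y)\in\mathbb R\times\mathbb R^{d-1}.$$

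Let $h$ be the average of the $h_i$. The starting point is the origin, where every gradient equals $(-1,0)$.

**The instance is usually admissible.** Let $V$ be the matrix with rows $(a_i-\bar a)/\sqrt n$. It has rank at most $k$, and

$$V^\top V\preceq\sum_jp_jv\,\xi_j\xi_j^\top\preceq2\mu^4\,\Xi^\top\Xi.$$

Also $\mathbb E\|\bar a-\theta\|^2\le2\mu^4$. The vector $\bar a$ is centered Gaussian with $\mathbb E\|\bar a\|^2\le2\mu^2$, so $\mathbb E\|\bar a\|^4\le12\mu^4$. By (8) and Markov's inequality, the event

$$\mathcal G=\{\|\bar a\|\le\tfrac12,\ \|V\|_{op}\le1\}$$

fails with probability at most $216\mu^4$.

On $\mathcal G$, the Hessian of $h$ has eigenvalues in $[\frac12,\frac32]$, so $h(0)-\inf h\le1$. For a displacement $(z,y)$, the matrix $D$ equals $-V\,[\,y\ \ zI\,]$. The second factor has operator norm $\|(z,y)\|$. So $D$ has rank at most $k$ and Frobenius norm at most $\sqrt k\,\|(z,y)\|$. The constant $\mathcal L$ of this instance is therefore at most $k$.

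**A stationary point reveals the mean.** From an output $(z,y)$, form $\widehat a$ by projecting $y/\max\{z,\frac12\}$ onto the ball of radius $\frac12$. Put $e=\|\nabla h(z,y)\|$. We claim that $\|\widehat a-\bar a\|\le4e$ on $\mathcal G$.

This is immediate if $e>\frac14$, since both vectors lie in the ball. If $e\le\frac14$, strong convexity places the output within $2e\le\frac12$ of the minimizer. The minimizer has first coordinate $1/(1-\|\bar a\|^2)\ge1$, so $z\ge\frac12$. The claim then follows from $\|y-z\bar a\|\le e$.

**Counting bits.** Suppose a protocol achieves $\mathbb Ee^2\le\mu^4$ with at most $\mathcal B$ expected bits on every input in $\mathcal G$. Extend it arbitrarily to other inputs. Stop it before it exceeds $\mathcal B/\mu^4$ bits, and set $\widehat a=0$ in that case. For each input in $\mathcal G$, this happens with probability at most $\mu^4$. By Cauchy–Schwarz,

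$$\mathbb E\|\widehat a-\bar a\|^2\le16\mu^4+\mu^4+\mathbb E\big[(\tfrac12+2\|\bar a\|^2)\mathbf 1_{\mathcal G^c}\big]\le C\mu^4.$$

Thus $\mathbb E\|\widehat a-\theta\|^2\le C\mu^4\le\mu^2/2$ once $\mu$ is small enough. Lemma 3(3), applied to the stopped protocol, gives $\mathcal B/\mu^4\ge(d-1)k\mu^2/2$. Hence $\mathcal B\ge c\,dk$.

**Scaling.** Set

$$f_i(x)=\Delta^0\,h_i\Big(\frac{\varepsilon x}{\mu^2\Delta^0}\Big),\qquad k=\min\Big\{\Big\lfloor\frac{\mu^4\mathcal L\Delta^0}{\varepsilon^2}\Big\rfloor,\ n,\ d-1\Big\}.$$

Gradients are multiplied by $\varepsilon/\mu^2$ and Hessians by $\varepsilon^2/(\mu^4\Delta^0)$. If the constant in the hypothesis is at least $2\mu^{-4}$, then $k\ge1$ and the instances in $\mathcal G$ have constants at most $L_-,\mathcal L,\Delta^0$. The condition $\mathbb E\|\nabla f(\widehat x)\|^2\le\varepsilon^2$ becomes $\mathbb Ee^2\le\mu^4$. Dividing $\mathcal B\ge c\,dk$ by $n$ proves the theorem. ∎

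## D AUXILIARY FACTS

**(F1)** For a standard Gaussian $n\times d$ matrix and $t\ge0$, we have $\mathbb P(\|W\|_{op}>\sqrt n+\sqrt d+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Integration gives $\mathbb E(\|W\|_{op}-\sqrt n-\sqrt d)_+^2\le2$.

**(F2)** The map $\mathcal S_\lambda$ is the proximal map of $\lambda\|\cdot\|_*$ (Cai et al., 2010, Theorem 2.1). It is therefore $1$-Lipschitz in the Frobenius norm.

**(F3)** If $\operatorname{rank}X\le k$ with $k\ge1$, then

$$\ln(1+\|X\|_F^2)\le\Lambda(X)\le\min\big\{\|X\|_F^2,\ \|X\|_*,\ k\ln(1+\|X\|_F^2/k)\big\}.$$

Also $\Lambda(bX)\le b^2\Lambda(X)$ for $b\ge1$. These follow from $\prod_j(1+s_j^2)\ge1+\sum_js_j^2$, from $\ln(1+s^2)\le\min\{s^2,s\}$, and from concavity of the logarithm.

**(F4)** For $P,Q\succeq0$,

$$\ln\det(I+P+Q)-\ln\det(I+P)=\ln\det\big(I+Q^{1/2}(I+P)^{-1}Q^{1/2}\big)\le\ln\det(I+Q).$$

Since $(A+B)^\top(A+B)\preceq2A^\top A+2B^\top B$, this and (F3) give $\Lambda(A+B)\le2\Lambda(A)+2\Lambda(B)$.

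**(F5)** If $\xi\sim\mathcal N(0,I_d/d)$ and $\mathbb E\|\xi-\mathbb E[\xi\mid U]\|^2=\kappa$, then $I(\xi;U)\ge\frac d2\ln\frac1\kappa$ nats. This is Shannon's rate-distortion bound for a Gaussian source.
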